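# Connection state overhead with finite memory in dynamic planar networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node keeps track of its connected neighbourhood in a network of independent stationary on/off links, each refreshed with probability $\varepsilon$ per time step. We ask how many past messages must be remembered in order to send the next one at nearly the entropy rate. On every tree with finite mean neighbourhood size, one message is enough up to a factor of two.

Our main result concerns the square and triangular networks at a small distance $\delta$ below the percolation threshold. We determine the least overhead with a memory of $j$ messages up to constant factors, uniformly in $j$, $\varepsilon$ and $\delta$.

If $\varepsilon=\delta^\mu$ with fixed $\mu\ge1$, a memory of order $1/\varepsilon$ is necessary and sufficient to come within a constant factor of the entropy rate. On the triangular network it then lowers the cost from $\varepsilon\delta^{-61/18+o(1)}$, for one remembered message, to $\varepsilon\delta^{-8/3+o(1)}$.

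## I. Introduction

Parts of a dynamic network drop out of a node's reach and later come back. A returning part can be described afresh, or relative to what the node knew when contact was lost. The second method requires the node to keep stale information about links it can no longer reach. How much is this information worth, and how long should it be kept?

Ajanki and Knowles [1] measured the connection state overhead by the entropy rate $\mathscr H(M)$ of the connected neighbourhood $M_t$, and computed it for a linear network. To approximate it they used the upper bounds

$$\mathscr U_{j+1}=\mathrm H(M_0\mid M_{-1},\dots,M_{-j}).$$

These bounds are costs in their own right: $\mathscr U_{j+1}$ is the ideal code length per message when the code may depend on the last $j$ messages only. Our question is therefore about the ratio $\mathscr U_{j+1}/\mathscr H(M)$. The convergence estimate of [1] concerns the line with fixed parameters, and does not control this ratio as the neighbourhood becomes large.

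The answer depends on the geometry. Let $\varepsilon$ be the probability that a link is refreshed in one step. On a tree with finite mean neighbourhood size, $\mathscr U_2\le2\mathscr H(M)$ (Theorem 3.2). There a lost link returns only after a repair, by which time its own state has largely been forgotten. In the plane it can return by other routes, many times before its state changes.

Our main result, Theorem 3.3, gives the order of every $\mathscr U_{j+1}$ and of $\mathscr H(M)$ on two planar networks whose links are open with probability $1/2-\delta$, for small $\delta>0$. For instance, if $\varepsilon=\delta^\mu$ with fixed $\mu\ge1$, then $\mathscr H(M)$ has order $\varepsilon L^2\log^2L$, where $L$ is the correlation length, and $\mathscr U_2$ is larger by at least a power of $1/\delta$.

The information theory of protocol overhead goes back to Gallager [2]. Entropy rates of the full link configuration of a wireless network are studied in [3]. Our link process is a discrete-time form of dynamical percolation [4]. The closest work in that subject treats noise sensitivity and exceptional times at the critical point [5]–[7], and the autocorrelation of the cluster size [8]. We take the union over time from [4] and the second moment method from [5], [6]. We know of no earlier estimate of the overhead near the planar threshold, with or without a memory constraint.

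Section II describes the model and lists the percolation results we use. Section III contains the theorems and their proofs. Three technical lemmas are proved in the appendices.

## II. The model

### A. The links

A network consists of nodes and links. A link is a set of two or three nodes, and each node lies in finitely many links. We consider trees and two planar networks:

- The *square network* has nodes $\mathbb Z^2$ and nearest-neighbour links.
- The *triangular network* has the nodes of the triangular lattice, and each upward triangle is a link shared by its three corners. Two links meet exactly when their centres are neighbours in the triangular lattice of centres.

These correspond to bond percolation on $\mathbb Z^2$ and site percolation on the triangular lattice. Both have threshold $1/2$.

The states $X_t(x)\in\{0,1\}$, $t\in\mathbb Z$, of the links $x$ are independent stationary Markov chains. A closed link opens with probability $u>0$, and an open link closes with probability $d>0$. Throughout we assume

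$$\varepsilon:=u+d\le1,$$

and put $U:=u/\varepsilon$, $D:=1-U$ and $\lambda:=1-\varepsilon$. Equivalently, at each step each link is refreshed with probability $\varepsilon$, and a refreshed link is open with probability $U$. The chains are reversible.

### B. The overhead messages

Fix a node $o$. The message $M_t$ is the set of open links in the connected component of $o$ at time $t$. A link is *visible* if it contains a node of that component. Let $V_t$ be the set of visible links. We assume

$$\chi:=\mathrm E|V_0|<\infty,$$

which holds on the planar networks when $U<1/2$.

On the half-line, $M_t$ is equivalent to the message of [1]. As observed there, a fixed propagation delay for each link does not change the law of the process, so we omit delays. We write $\mathscr U_\infty:=\lim_j\mathscr U_j=\mathscr H(M)$.

### C. Entropies of a single link

Let $h$ be the binary entropy function. Set $h_k:=\mathrm H(X_k(x)\mid X_0(x))$, so that $h_0=0$ and $h_k\uparrow h_\infty:=h(U)$. Then

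$$h_k=g(1-\lambda^k),\qquad g(v):=U\,h(Dv)+D\,h(Uv).\tag{1}$$

The function $g$ is concave. For $U\in[1/4,1/2]$ it satisfies $g(v)\asymp v\log(2/v)$.

Here and below, $f\lesssim f'$ means $f\le Cf'$, and $\asymp$ means that both inequalities hold. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the lattice.

### D. Scales of the planar networks

We place $o$ at the origin, identify links with their centres, and use the sup-norm. Let $\mathrm P_q$ be independent percolation with parameter $q$.

For $k=1,2,4$, let $\alpha_k(m,n)$ be the $\mathrm P_{1/2}$-probability that $k$ arms, alternately open and closed (dual), cross the square annulus with radii $m$ and $n$. Radii below a large fixed power of two $n_0$ are replaced by $n_0$, and an empty annulus imposes no condition. Put $\alpha_k(n):=\alpha_k(n_0,n)$. For $0<s\le1$ define

$$\ell(s):=\min\{n\ge1:n^2\alpha_4(n)\ge1/s\},\qquad\theta(s):=\alpha_1(\ell(s)).$$

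For small $s$, these are comparable to the correlation length at $1/2\pm s$ and the percolation probability at $1/2+s$, respectively [9].

Let $\omega$ have law $\mathrm P_q$, and obtain $\omega'$ by refreshing each link with probability $v$. Write $\mathrm Q_{q,v}[A]:=\mathrm P[\omega\in A,\ \omega'\in A]$. Define $\pi_k(m,n;v)$ and $\pi_k(n;v)$ like $\alpha_k$, with $\mathrm Q_{1/2,v}$ in place of $\mathrm P_{1/2}$. Note that $\alpha_k^2\le\pi_k\le\alpha_k$.

We use the following known results, all valid on both lattices.

**(P1) Critical arms** [6], [9]–[11]. The $\alpha_k$ are quasi-multiplicative: $\alpha_k(l,n)\asymp\alpha_k(l,m)\alpha_k(m,n)$ for $l\le m\le n$. With $\rho=m/n$,

$$\rho^{1/2}\lesssim\alpha_1(m,n)\lesssim\rho^c,\qquad\alpha_2(m,n)\gtrsim\rho,\qquad\rho^{2-c}\lesssim\alpha_4(m,n)\lesssim\rho^{1+c}.$$

Two and three alternating arms in a half-plane have probabilities of order $\rho$ and $\rho^2$.

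**(P2) Near-critical estimates** [9], [10]. Let $q\in[1/4,3/4]$. If $|q-1/2|\le s$, then at scales up to $100\ell(s)$ the Russo–Seymour–Welsh (RSW) bounds hold, and the arm probabilities in (P1) keep their order. If $q\le1/2-s$, a box of radius $n$ contains an open path of diameter at least $n/10$ with probability $\lesssim e^{-cn/\ell(s)}$.

**(P3) Critical arms under noise** [6], [7, Secs. 1.2, 4, 10]. For $k=1,4$, the $\pi_k$ are quasi-multiplicative uniformly in $v$, and $\pi_k(m,n;v)\asymp\alpha_k(m,n)^2$ for $n\ge m\ge\ell(v)$.

**(P4) Two arms against one.** We have $\alpha_2(m,n)\lesssim(m/n)^c\alpha_1(m,n)^2$. On $\mathbb Z^2$ this is [12, Theorem 1.1]; see also [13]. On the triangular lattice it follows from the arm exponents, which are $5/48$, $1/4$ and $5/4$ for $k=1,2,4$ [14], [15].

From (P1) we get $\ell(s)^2\alpha_4(\ell(s))\asymp1/s$ and, for $s\le s'$,

$$(s'/s)^{1/2}\lesssim\frac{\ell(s)}{\ell(s')}\lesssim(s'/s)^C,\qquad\frac{\theta(s')}{\theta(s)}\gtrsim(s'/s)^c.\tag{2}$$

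We also get

$$\sum_{|x|\le n}\alpha_1(|x|)^2\lesssim n^2\alpha_1(n)^2,\qquad\sum_{|x|\le n}\alpha_4(|x|)\lesssim n^2\alpha_4(n).\tag{3}$$

Finally, for all $n$ and $v$,

$$\pi_1(n;v)\lesssim\alpha_1(n)^2/\theta(v).\tag{4}$$

For $n\le\ell(v)$ this follows from $\pi_1\le\alpha_1$. For $n>\ell(v)$, split the arm at radius $\ell(v)$ and use (P3).

## III. Overhead cost: the dependence on memory

### A. Reduction to counting visible links

Let $R_n:=\mathrm E|V_1\cup\dots\cup V_n|$, with $R_0=0$. By stationarity,

$$a_j:=R_{j+1}-R_j=\mathrm E\,\bigl|V_0\setminus(V_{-1}\cup\dots\cup V_{-j})\bigr|.$$

Thus $a_0=\chi$, and $a_j$ is non-increasing. We need the following link-by-link form of the recursion in [1], where $a_j$ appears as $p_j/D$.

**Lemma 3.1.** *For $0\le j\le\infty$,*

$$\mathscr U_{j+1}=\sum_{k\ge0}a_{\min(k,j)}\,(h_{k+1}-h_k).\tag{5}$$

*Proof.* Let $j<\infty$ and $T_x:=\{t\in[-j,0]:x\in V_t\}$. The message $M_t$ determines $V_t$ and the states on $V_t$. Conversely, every configuration with those states on $V_t$ gives the same message. Hence the probability of the observed sequence $(M_{-j},\dots,M_0)$ is a product over $x$. The factor for $x$ is the probability that a single chain takes the observed values at the times in $T_x$.

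A shortest open route from $o$ to a node of $x$ does not use $x$. So $T_x$ is independent of the chain $X(x)$. Taking logarithms and expectations gives

$$\mathrm H(M_{-j},\dots,M_0)=\sum_x\mathrm E\,\mathsf h(T_x),$$

where $\mathsf h(T)$ is the entropy of one chain sampled on the deterministic set $T$. The sum is at most $(j+1)\chi$.

Subtract the same identity for $[-j,-1]$. By the Markov property, a link in $V_0$ contributes $h_k$ if it was last visible at time $-k\ge-j$, and $h_\infty$ if there is no such time. Hence

$$\mathscr U_{j+1}=\sum_{k=1}^j(a_{k-1}-a_k)h_k+a_jh_\infty.$$

Summation by parts gives (5). The case $j=\infty$ follows by dominated convergence. ∎

### B. Trees

**Theorem 3.2.** *On every tree with $\chi<\infty$ and $u+d\le1$,*

$$\mathscr H(M)\le\mathscr U_2\le(1+\lambda U)\,\mathscr H(M)\le2\,\mathscr H(M).$$

*Proof.* If $x\in V_0\setminus V_{-1}$, some link on the path from $o$ to $x$ is closed at time $-1$. Given $X_0$ and $X_{-1}$, that link is also closed at times $-2,\dots,-k$ with probability $(1-u)^{k-1}$. Hence $a_k\ge a_1\mathrm P[G\ge k]$, where $G$ is geometric on $\{1,2,\dots\}$ with parameter $u$.

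Since $1-\lambda^{k+1}=\lambda^k(1-\lambda)+(1-\lambda^k)$, concavity of $g$ gives $h_{k+1}-h_1\ge(1-\lambda^k)(h_\infty-h_1)$. Also $\mathrm E[1-\lambda^G]=1/(1+\lambda U)$. By (5),

$$\mathscr H(M)\ge a_0h_1+a_1\mathrm E[h_{G+1}-h_1]\ge a_0h_1+\frac{a_1(h_\infty-h_1)}{1+\lambda U}.$$

The claim follows because $\mathscr U_2=a_0h_1+a_1(h_\infty-h_1)$. ∎

### C. Planar networks

From now on $U=1/2-\delta$ with $\delta>0$. Put $L:=\ell(\delta)$ and $\eta:=\max(\varepsilon,\delta)$. Recall that $\chi\asymp L^2\theta(\delta)^2$ [9]. For $\eta\le s\le1$ define

$$z(s):=\frac{s\,\theta(\delta)^2}{\eta\,\theta(s)^2},\qquad F(s):=L^2\,\theta(s)^2\log^2\Bigl(1+\sqrt{z(s)}\Bigr).$$

We measure the memory in units of the relaxation time $1/\varepsilon$ of a link, truncated at both ends:

$$s_j:=\min\{1,\max(j\varepsilon,\delta)\}.$$

**Theorem 3.3.** *On the square and triangular networks there is $\delta_0>0$ such that*

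$$\mathscr U_{j+1}\asymp\varepsilon\left[\chi\log\frac2\varepsilon+\frac{F(s_j)}{s_j}\right]\tag{6}$$

*uniformly in $0<\delta\le\delta_0$, $0<\varepsilon\le1$ and $1\le j\le\infty$. In particular,*

$$\mathscr H(M)\asymp\varepsilon\left[\chi\log\frac2\varepsilon+L^2\log^2\Bigl(1+\frac{\theta(\delta)}{\sqrt\eta}\Bigr)\right].$$

The first term is the cost of following about $\chi$ links from one step to the next. The second is the cost of links coming into view.

**Corollary 3.4.** *Let $\varepsilon=\delta^\mu$ with fixed $\mu\ge1$, and let $\delta\to0$. Constants may depend on $\mu$.*

*(i) On both networks,*

$$\mathscr U_2\asymp\frac{\varepsilon\chi}{\delta},\qquad\mathscr H(M)\asymp\varepsilon L^2\log^2L,\qquad s_j^{-c}\lesssim\frac{\mathscr U_{j+1}}{\mathscr H(M)}\lesssim s_j^{-1}.$$

*Thus, for $j=j(\delta)\ge1$, the ratio stays bounded if and only if $j\varepsilon$ stays bounded away from zero.*

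*(ii) On the triangular network, for fixed $b\in[0,1]$ and $j=\lceil\delta^b/\varepsilon\rceil$,*

$$\mathscr U_{j+1}=\varepsilon\,\delta^{-\frac83-\frac{13}{18}b+o(1)}.$$

*Moreover $\mathscr U_2=\varepsilon\delta^{-61/18+o(1)}$ and $\mathscr H(M)=\varepsilon\delta^{-8/3+o(1)}$.*

The proof rests on three lemmas, in which $\delta$ is assumed small. The first is the central estimate and is proved in Section III-D. The other two are proved in Appendices A and B.

**Lemma 3.5.** *For $\eta\le s\le1$ we have $R_{\lceil s/\varepsilon\rceil}\asymp F(s)$.*

**Lemma 3.6.** *There is $c_1\in(0,1)$ such that $\theta(s')^2/\theta(s)^2\lesssim(s'/s)^{1-c_1}$ for $0<s\le s'\le1$.*

**Lemma 3.7.** *If $\varepsilon\le\delta$, then $a_1\lesssim\varepsilon L^2\theta(\delta)^2/\delta$.*

*Proof of Theorem 3.3.* By Lemma 3.6 and (2), there is $c\in(0,1)$ such that, for $\eta\le s\le s'\le1$,

$$z(s')\gtrsim(s'/s)^{c_1}z(s),\qquad F(s')\gtrsim(s'/s)^cF(s).\tag{7}$$

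*Upper bound.* We first show that

$$a_k\lesssim\varepsilon F(s_k)/s_k\qquad(k\ge1).\tag{8}$$

If $k\varepsilon\ge\delta$, then $n:=\lceil s_k/\varepsilon\rceil\le k$. So $a_k\le R_n/n$, and Lemma 3.5 applies. If $k\varepsilon<\delta$, then $s_k=\eta=\delta$ and $F(\delta)\asymp L^2\theta(\delta)^2$. Now (8) follows from $a_k\le a_1$ and Lemma 3.7.

Since $\mathscr U_{j+1}$ is non-increasing, and $s_j=1$ for $j\ge1/\varepsilon$, we may assume $j\le\lceil1/\varepsilon\rceil$. Grouping the terms of (5) gives

$$\mathscr U_{j+1}\le\chi h_1+\sum_{k<j,\ k\text{ dyadic}}a_kh_{2k}+a_jh_\infty,$$

where dyadic means a power of two. By (1) and (8), the first and last terms have the required bound. In the middle sum $k\varepsilon\le s_k\le s_j$, so (1), (7) and (8) give

$$a_kh_{2k}\lesssim\varepsilon F(s_k)\frac{k\varepsilon}{s_k}\log\frac2{k\varepsilon}\lesssim\varepsilon F(s_j)\Bigl(\frac{k\varepsilon}{s_j}\Bigr)^c\log\frac2{k\varepsilon}.$$

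The dyadic sum is therefore $\lesssim\varepsilon F(s_j)\log(2/s_j)\lesssim\varepsilon F(s_j)/s_j$.

*Lower bound.* The term $k=0$ of (5) gives the first term of (6). For the second, use Lemma 3.5 and (7) to fix $K>1$ such that

$$R_{\lceil Ks/\varepsilon\rceil}\ge2R_{\lceil s/\varepsilon\rceil}\qquad\text{whenever }\eta\le s\le1/K.$$

Suppose $s_j\le1/K$. Put $n=\lceil s_j/\varepsilon\rceil\ge j$ and $n'=\lceil Ks_j/\varepsilon\rceil$. Then

$$\mathscr U_{j+1}\ge a_jh_\infty\gtrsim\frac{R_{n'}-R_n}{n'}\gtrsim\frac{\varepsilon F(s_j)}{s_j}.$$

Suppose instead $s_j>1/K$, and put $n=\lceil1/\varepsilon\rceil$. By (1), $h_k\gtrsim k/n$ for $k\le n$. Keeping the first $n$ terms of (5) for $\mathscr H(M)$ and summing by parts, we get

$$\mathscr U_{j+1}\ge\mathscr H(M)\ge\sum_{k=1}^{n-1}(a_{k-1}-a_k)h_k+a_{n-1}h_n\gtrsim\frac{R_n}n\gtrsim\varepsilon F(1).$$

By (7), this is $\gtrsim\varepsilon F(s_j)/s_j$. ∎

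*Proof of Corollary 3.4.* Here $\eta=s_1=\delta$ and $z(\delta)=1$. By (7) and monotonicity of $\theta$,

$$(s/\delta)^{c_1}\lesssim z(s)\le s/\delta.$$

So $F(1)\asymp L^2\log^2(1/\delta)\asymp L^2\log^2L$. The first term in the bracket of (6) is $O(L^2\log L)$ and can be dropped.

This gives the orders of $\mathscr U_2$ and $\mathscr H(M)$, and (7) gives the upper bound on the ratio. For the lower bound, note that $F(s)/s$ is proportional to $\Psi(z(s))$, where $\Psi(z)=z^{-1}\log^2(1+\sqrt z)$. For $z'\gtrsim z\gtrsim1$ we have $\Psi(z)/\Psi(z')\gtrsim(z'/z)^{1/2}$. By (7), the ratio is thus $\gtrsim s_j^{-c_1/2}$.

On the triangular network, $\ell(s)=s^{-4/3+o(1)}$ and $\theta(s)^2=s^{5/18+o(1)}$. The logarithmic factor in $F$ is $\delta^{o(1)}$, and (ii) follows. ∎

### D. The number of links seen in a time window

To obtain the logarithm in $F$ we must count links many correlation lengths away from $o$. For such links, comparison with critical percolation loses too much in the second moment. We need decorrelation at the subcritical parameter $U$ itself.

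For the pair $(\omega,\omega')$ with $q=U$, write $\mathrm{Cov}_v(f,f'):=\mathrm{Cov}(f(\omega),f'(\omega'))$. This form is symmetric and positive semidefinite. By Harris' inequality, applied conditionally on the refreshed set, it is nonnegative on pairs of increasing functions. The next lemma is proved in Appendix C.

**Lemma 3.8.** *There are $c_2\in(0,c_1)$ and a scale $w\le L$, $w\asymp L$, with the following property. If $f$ is the indicator of an open crossing of an axis-parallel rectangle with sides in $[w,6w]$, then $\mathrm{Cov}_v(f,f)\lesssim(\delta/v)^{c_2}$ for $0<v\le1$.*

*Proof of Lemma 3.5.* Put $n=\lceil s/\varepsilon\rceil$, $\Delta=\lceil\delta/\varepsilon\rceil$, $N=\lceil n/\Delta\rceil$ and $z=z(s)$. Then

$$\Delta\varepsilon\asymp\eta,\qquad N\asymp s/\eta,\qquad N\theta(\delta)^2\asymp z\,\theta(s)^2,\qquad z\lesssim N.\tag{9}$$

*Upper bound.* Let $\tau_q(x):=\mathrm P_q[x\text{ is visible}]$. Visibility requires open arms from $o$ and from $x$ in disjoint boxes. If $|x|\ge10L$, it also requires a path of diameter $|x|/4$ outside the boxes of radius $L$ about these two points. By (P2) and monotonicity,

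$$\begin{aligned}\tau_q(x)&\lesssim\alpha_1(|x|\wedge\ell(s))^2&&\text{if }q\le\tfrac12+\tfrac s4,\\ \tau_q(x)&\lesssim\alpha_1(|x|\wedge L)^2e^{-c|x|/L}&&\text{if }q\le\tfrac12-\tfrac\delta2.\end{aligned}$$

The links that are open at least once in $k$ consecutive steps form an independent percolation with parameter at most $U+(k-1)\varepsilon/4$. Apply the first estimate to the whole window. Apply the second to each of $N$ subwindows of length at most $\Delta$. This yields

$$\mathrm P\Bigl[x\in\bigcup_{t=1}^nV_t\Bigr]\lesssim\min\Bigl\{\alpha_1(|x|\wedge\ell(s))^2,\ N\alpha_1(|x|\wedge L)^2e^{-c|x|/L}\Bigr\}.$$

If $z\le2$, sum the second bound using (3) and (9). We get $R_n\lesssim L^2\theta(s)^2z\asymp F(s)$.

If $z>2$, use the first bound for $|x|\le C'L\log z$ and the second beyond, with $C'$ a large constant. Since $\ell(s)\le L$, the two parts are $\lesssim L^2\theta(s)^2\log^2z$ and $\lesssim L^2\theta(s)^2$. Again $R_n\lesssim F(s)$.

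*Lower bound.* Let $m\ge20$ and $10w\le|x|\le mw$. Choose $O(m)$ rectangle crossings as in Lemma 3.8 whose joint occurrence produces open circuits around $o$ and $x$, in the annuli of radii $2w$ and $3w$, together with an open path joining the circuits. The rectangles can be chosen to avoid the boxes of radius $w$ about $o$ and $x$.

Let $B$ be the event that all these crossings occur, and let $S$ be the number that occur. By RSW and Harris' inequality, $\mathrm P_U[B]\ge e^{-Cm}$.

We bound the covariance of $B$ by a device of Newman [16]. Both $S+1_B$ and $S-1_B$ are increasing, so $\mathrm{Cov}_v(S+1_B,S-1_B)\ge0$. Cauchy–Schwarz and Lemma 3.8 then give

$$\mathrm{Cov}_v(1_B,1_B)\le\mathrm{Cov}_v(S,S)\lesssim m^2(\delta/v)^{c_2}.\tag{10}$$

Let $A$ be the event that $B$ occurs and that $o$ and a node of $x$ each have an open arm to distance $4w$. On $A$ the link $x$ is visible. By Harris' inequality and (P2),

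$$\mathrm P_U[A]\gtrsim\theta(\delta)^2\,\mathrm P_U[B].$$

To bound $\mathrm Q_{U,v}[A]$, shorten both arms to length $w/2$. They are then independent of each other and of $B$. The arm events are increasing, so we may raise their parameter to $1/2$ and apply (4). Together with (10), this gives

$$\frac{\mathrm Q_{U,v}[A]}{\mathrm P_U[A]^2}\lesssim\frac{1+e^{Cm}(\delta/v)^{c_2}}{\theta(v)^2}.\tag{11}$$

Let $Y$ count the times $t\in\{1,1+\Delta,\dots,1+(N-1)\Delta\}$ at which $X_t\in A$. All these times lie in $[1,n]$. A lag $k\Delta$ with $1\le k<N$ corresponds to the noise $v_k=1-\lambda^{k\Delta}$, and $k\eta/2\le v_k\le s$. Hence $\delta/v_k\le2/k$ and, by Lemma 3.6,

$$\theta(v_k)^{-2}\lesssim\theta(s)^{-2}(N/k)^{1-c_1}.$$

Using (9), (11) and $c_2<c_1$, we obtain

$$\begin{aligned}\frac{\mathrm EY^2}{(\mathrm EY)^2}&\lesssim\frac1{N\,\mathrm P_U[A]}+\frac1{N\theta(s)^2}\sum_{k=1}^{N-1}\Bigl(\frac Nk\Bigr)^{1-c_1}\bigl(1+e^{Cm}k^{-c_2}\bigr)\\ &\lesssim\frac{1+e^{Cm}(z^{-1}+z^{-c_2})}{\theta(s)^2}.\end{aligned}$$

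Take $m=20+c'\log\max(1,z)$, with $c'$ so small that $e^{Cm}\lesssim\max(1,z)^{c_2}$. Then

$$\mathrm P[Y>0]\ge\frac{(\mathrm EY)^2}{\mathrm EY^2}\gtrsim\theta(s)^2\min(1,z).$$

This holds for $\gtrsim m^2L^2$ links $x$. Since $m^2\min(1,z)\asymp\log^2(1+\sqrt z)$, we conclude that $R_n\gtrsim F(s)$. ∎

## IV. Conclusion

For links with $u+d\le1$ on a tree with $\chi<\infty$, discarding everything but the last message costs at most a factor of two. On the two planar networks just below threshold, it can cost a power of $1/\delta$. On the triangular network with $\varepsilon=\delta^\mu$, $\mu\ge1$, the loss is $\delta^{-13/18+o(1)}$.

In this regime the optimal overhead has the same order as the cost of reading every link within distance $L\log L$ once per relaxation time. This is so although the mean number of visible links is only of order $L^2\theta(\delta)^2$.

As in [1], these are source coding rates for a single node. We have not constructed a distributed protocol that attains them. We have also not determined the constants in (6), or treated lattices of higher dimension.

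## Appendix A. Proof of Lemma 3.6

We first show that

$$\phi(n):=(n/m)^2\,\alpha_2(m,n)\,\alpha_4(m,n)\gtrsim1\qquad(m\le n).\tag{12}$$

We use the inequality of O'Donnell, Saks, Schramm and Servedio [17]; see [11] for its application to percolation interfaces. Suppose an algorithm determines a $\{0,1\}$-valued function $f$ of independent coordinates, and reads coordinate $i$ with probability $\rho_i$. Then $\mathrm{Var}f\le\sum_i\rho_iI_i$, where $I_i$ is the probability that resampling coordinate $i$ changes $f$.

We may take $m$ and $n$ dyadic, with $m\ge n_0$. Let $f$ indicate a crossing of an $n\times n$ square under $\mathrm P_{1/2}$, so that $\mathrm{Var}f\gtrsim1$. The coordinates are the configurations in $m\times m$ blocks. The algorithm follows the interface from a corner, and reads a whole block whenever it needs one of its links.

Classify the blocks by their distance $r$ from the boundary and their distance $l\ge r$ from the nearest corner, both rounded up to dyadic numbers at least $m$. There are $O(rl/m^2)$ blocks in each class.

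A block is read only if the interface reaches it, so $\rho_i\lesssim\alpha_2(m,r)$. If resampling the block changes $f$, there are four arms between scales $m$ and $r$, three half-plane arms between scales $r$ and $l$, and two half-plane arms between scales $l$ and $n$. Hence $I_i\lesssim\alpha_4(m,r)(r/l)^2(l/n)$, and

$$1\lesssim\sum_{\substack{m\le r\le l\le n\\ r,l\text{ dyadic}}}\phi(r)\,\frac rn.$$

By (P1), $\phi(r)\lesssim(n/r)^{1-c}\phi(n)$. The sum is therefore $\lesssim\phi(n)\sum_r(r/n)^c\log(2n/r)\lesssim\phi(n)$, which proves (12).

Now take $m=\ell(s')$ and $n=\ell(s)$. By (P4), (12) and (2),

$$\frac{\theta(s')^2}{\theta(s)^2}\asymp\frac1{\alpha_1(m,n)^2}\lesssim\Bigl(\frac mn\Bigr)^c\Bigl(\frac nm\Bigr)^2\alpha_4(m,n)\asymp\Bigl(\frac mn\Bigr)^c\frac{s'}s\lesssim\Bigl(\frac{s'}s\Bigr)^{1-c/2}.\qquad∎$$

## Appendix B. Proof of Lemma 3.7

The union of two consecutive configurations has parameter at most $U+\varepsilon/4\le1/2-3\delta/4$. Russo's formula applies in this subcritical range and gives

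$$a_1=R_2-R_1\le\int_U^{U+\varepsilon/4}\sum_{x,y}\mathrm P_q[y\text{ is pivotal for the visibility of }x]\,dq.$$

Let $r$ and $r'$ be the smaller and the larger of $|y|$ and $|y-x|$. If $y$ is pivotal, the following events occur.

1. Four alternating arms go from $y$ to distance $(r\wedge L)/10$.
2. Open arms go from $o$ and from $x$ to distance $(|x|\wedge L)/3$.
3. If $r'\ge100L$, an open path crosses a fixed annulus about $y$ of width $r'/3$ and outer radius at most $r'$, chosen to avoid the three boxes in 1 and 2.

The box in 1 lies in an annulus of bounded ratio about $o$, and in another about $x$. Delete these annuli from the respective arm events in 2. By quasi-multiplicativity this costs a constant factor, and the remaining events are independent. By (P2), the probability that $y$ is pivotal is

$$\lesssim\alpha_4(r\wedge L)\,\alpha_1(|x|\wedge L)^2\,e^{-cr'/L}.$$

We have $r'\ge r/2+|x|/4$. By (3), summing first over $y$ and then over $x$ gives

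$$\lesssim L^2\alpha_4(L)\cdot L^2\theta(\delta)^2\asymp L^2\theta(\delta)^2/\delta.$$

Integrating over $q$ proves the lemma. ∎

## Appendix C. Proof of Lemma 3.8

Let $w$ be the largest power of two below $\kappa L$, where $\kappa\in(0,1)$ is fixed in Step 1. That step adapts Kesten's interpolation in the parameter [9] to a pair of configurations. It needs quasi-multiplicativity for the pair only at $q=1/2$.

*Step 1: four arms in both configurations.* Fix $v$. For dyadic $m\ge n_0$ and $n\ge4m$, let $\varphi_q(m,n)$ be the $\mathrm Q_{q,v}$-probability of four alternating arms between radii $m$ and $n$. Put $\varphi_q(m,n)=1$ if $n<4m$. Define

$$\Gamma(q):=\max_{m,n\le w}\frac{\varphi_q(m,n)}{\varphi_{1/2}(m,n)}.$$

We claim that $\Gamma(U)\le2$ if $\kappa$ is small, uniformly in $v$.

Let $q\in[U,1/2]$ and $4m\le n\le w$. The two states of a link are functions of two Bernoulli$(q)$ variables and a coin whose law does not depend on $q$. Hence

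$$|\partial_q\varphi_q(m,n)|\le2\sum_y\mathrm P[y\text{ is relevant}],$$

where $y$ is called relevant if, given all other links, the event depends on the two states of $y$.

Let $k\le|y|<2k$ with $k$ dyadic, and suppose $y$ is relevant. Then both configurations have four arms from $m$ to $k/2$ and from $4k$ to $n$. By (P3), this has probability at most

$$\varphi_q(m,k/2)\,\varphi_q(4k,n)\lesssim\Gamma(q)^2\,\varphi_{1/2}(m,n).\tag{13}$$

In addition, in one of the two configurations, changing $y$ changes the number of interfaces crossing the annulus. Let $r$ be the distance from $y$ to the boundary of the annulus, and let $l$ be its distance to the nearest of the eight corners. Then $r\le l\le2k$.

In that configuration there are four arms from $y$ to distance $r/100$, since otherwise changing $y$ could not reconnect the interfaces. Moreover, for one state of $y$, a crossing interface touches $y$. If $l>200r$, its two sides give two half-plane arms from radius $2r$ to radius $l/100$ about the boundary point nearest $y$.

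These local events lie within distance $k/10$ of $y$, so they are independent of the events in (13). By (P2), their joint probability is $\lesssim\alpha_4(r)\,r/l$. Each dyadic class $(r,l)$ contains $O(rl)$ links. The sum of the local probabilities over $k\le|y|<2k$ is thus

$$\lesssim\sum_{\substack{r\le l\le2k\\ r,l\text{ dyadic}}}r^2\alpha_4(r)\lesssim k^2\alpha_4(k).$$

Multiply by (13), sum over $k$ and integrate in $q$. This gives

$$\Gamma(q)\le1+Cw^2\alpha_4(w)\int_q^{1/2}\Gamma(q')^2\,dq',$$

with $C$ independent of $\kappa$ and $v$. By (P1), $\delta w^2\alpha_4(w)\lesssim\kappa^c$. Fix $\kappa$ so that $4C\delta w^2\alpha_4(w)<1$. The continuous function $\Gamma$ equals $1$ at $1/2$, so it cannot reach $2$ on $[U,1/2]$. This proves the claim.

*Step 2: the covariance.* The lemma is trivial for $v\le\delta$, so let $v>\delta$. Expand $f$ in the orthonormal product basis for $\mathrm P_U$, indexed by sets $J$ of links:

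$$\mathrm{Cov}_v(f,f)=\sum_{J\ne\emptyset}\hat f(J)^2(1-v)^{|J|}.$$

Let $\zeta\le1/10$, with $\zeta w$ large. Let $W$ be the set of links of the rectangle obtained by moving each side inwards by $\zeta w$.

The crossing indicators of the two rectangles differ with probability $\lesssim\zeta^c$. This is the usual consequence of RSW: move one side at a time, condition on the extremal open or closed crossing ending on that side, and extend it through one of order $\log(1/\zeta)$ annuli about its endpoint. Since conditional expectation minimises the mean square error,

$$\sum_{J\not\subset W}\hat f(J)^2=\mathrm E\bigl(f-\mathrm E[f\mid\omega|_W]\bigr)^2\lesssim\zeta^c.\tag{14}$$

The discrete derivative of the increasing function $f$ at $y$ is the indicator that $y$ is pivotal. Therefore

$$\sum_{J\ni y}\hat f(J)^2(1-v')^{|J|-1}=UD\,\mathrm Q_{U,v'}[y\text{ is pivotal}].$$

Summing over $y\in W$ and integrating over $v'\in[v,1]$ gives

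$$\sum_{\emptyset\ne J\subset W}\hat f(J)^2(1-v)^{|J|}\le\int_v^1\sum_{y\in W}\mathrm Q_{U,v'}[y\text{ is pivotal}]\,dv'.\tag{15}$$

A pivotal link in $W$ has four arms to a distance of order $\zeta w$. By Step 1, (P3) and the bound $\pi_4(m,n;v')\ge\alpha_4(m,n)^2\gtrsim(m/n)^4$, each probability in (15) is $\lesssim\zeta^{-4}\pi_4(L;v')$. There are $O(L^2)$ of them.

For $v'\ge\delta$ we have $\ell(v')\le L$. So (P3), (P1) and (2) give

$$L^2\pi_4(L;v')\lesssim L^2\alpha_4(\ell(v'))\Bigl(\frac{\ell(v')}L\Bigr)^{2+2c}\lesssim\frac1{v'}\Bigl(\frac\delta{v'}\Bigr)^c.$$

Combining this with (14) and (15), we find, for some $c\in(0,1)$,

$$\mathrm{Cov}_v(f,f)\lesssim\zeta^c+\zeta^{-4}(\delta/v)^c.$$

Take $\zeta=\frac1{10}(\delta/v)^{c/8}$. Since $w\gtrsim\delta^{-1/2}$ by (2), $\zeta w$ is large when $\delta$ is small. The lemma follows with $c_2=\min(c^2/8,\,c_1/2)$. ∎
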